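\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Distributed Source Coding for Regression over Arbitrary Function Classes: A Separation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

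\begin{abstract}
An encoder observes $n$ noisy labels $X_i=f(Y_i)+N_i$ and sends $B$ bits to a decoder, which holds the covariates $Y_i$ and must learn $f$. Any positive rate is known to suffice for standard regression models. This article determines how many bits are needed, for every bounded function class and every block-length. We show that any code can be replaced by one that sends only a description of the histogram of the labels and the signs of $O(B)$ labels. The replacement costs constant factors in samples, bits and accuracy for arbitrary classes under Laplace, logistic or Student noise, and for parametric classes under Gaussian noise. For arbitrary classes under Gaussian noise, the factor in samples and bits is $\exp(O(\sqrt{\log n}))$, and a loss of this form in bits is unavoidable. We deduce a metric characterization of the bit complexity of a class. For parametric regression, we obtain a dichotomy: excess generalization error $O(1/n)$ at typical parameters takes either $\frac k2\log n+O(1)$ bits or a positive rate. For monotone Lipschitz regression under Laplace noise, the number of bits needed for accuracy $\eps$ falls from order $\eps^{-3}$ to order $\eps^{-1}$ when $n$ reaches order $\eps^{-5}$.
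\end{abstract}

\section{Introduction}

\subsection{Context and problem}

In many learning systems, labels are measured in one place and covariates are stored in another. Raginsky~\cite{raginsky} modeled this as source coding with side information: the labels are compressed, the covariates are available only at the decoder, and performance is measured by the generalization error of the learned predictor. Wei, Dupraz and Mary~\cite{wei} showed that, for parametric and kernel regression, Wyner--Ziv coding reaches the minimum generalization error at every positive rate. They left the non-asymptotic converse open.

Since the optimal rate is zero, the cost of learning has to be counted in bits. Two simple uses of these bits come to mind. The encoder can forward a few coarsely quantized labels, which the decoder pairs with its covariates. It can also describe the histogram of the labels, which reveals the law of $f(Y)$ without any pairing. General codes can do much more: they can use vector quantization, binning, or a search for rare patterns among exponentially many labels. We ask whether there is a function class for which these techniques change the order of the number of bits, and which property of a class determines this number.

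\subsection{Related works}

Estimation from separately compressed data goes back to Zhang and Berger~\cite{zhang} and to Ahlswede and Burnashev~\cite{ahlswede}; see the survey~\cite{han}. The earlier results closest in spirit to ours concern zero rate. For finite alphabets and positive joint laws, marginal types determine the optimal Stein exponent~\cite{shalaby}, and they are the basis of zero-rate parameter estimation~\cite{amari}. These results concern a fixed model and quantities normalized by $n$, so they do not resolve what $o(n)$ bits can reveal about the pairing.

Bit budgets with unlimited samples have been studied for particular problems. Hadar and Shayevitz~\cite{hs} and Hadar, Liu, Polyanskiy and Shayevitz~\cite{hlps} found the optimal error for a Gaussian or binary correlation, and Liu~\cite{liu} treated density estimation at a point. Their converses use families with fixed marginals. In regression, the law of the labels varies with $f$, and the encoder can adapt its whole strategy to that law. Zhu and Lafferty~\cite{zhu} studied quantized non-parametric estimation when the encoder sees all the data, and Kipnis and Reeves~\cite{kipnis} analyzed estimation from random spherical codes. Without compression, the sample complexity of a class is governed by the local entropy of Le Cam~\cite{lecam} and Birg\'e~\cite{birge}. We know of no counterpart of that theory for compressed labels.

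\subsection{Contributions}

Our main result, Theorem~\ref{thm:sep}, states that the two simple uses of bits above are together order-optimal. Its proof is an explicit reduction. The new encoder sorts its labels, rearranges them in a public random order, and applies the old encoder. For each candidate function, the new decoder simulates covariates that fit the public order, runs the old decoder, and keeps the candidate if it is returned often enough. We prove that the surviving candidates have such small local entropy that $O(B)$ one-bit labels suffice to choose among them.

We then characterize the bit complexity of compact classes (Theorem~\ref{thm:metric}), establish a dichotomy for the parametric model of~\cite{wei} (Theorem~\ref{thm:param}), and exhibit a sharp transition between samples and bits in monotone regression (Theorem~\ref{thm:mono}).

Section~\ref{sec:model} presents the model and Section~\ref{sec:codes} defines the codes. Section~\ref{sec:sep} states and proves the separation theorem. Section~\ref{sec:bits} gives its consequences. The remaining proofs are in the appendices.

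\section{Regression problem}\label{sec:model}

\subsection{Notation}

Sequences are written in bold. We write $\log$ for the base-2 logarithm and $\ln$ for the natural one; divergences and mutual informations are in nats. The norms of $L^2(P_Y)$ and $L^\infty(P_Y)$ are $\|\cdot\|$ and $\|\cdot\|_\infty$, and distances between functions refer to $\|\cdot\|$. A set is \emph{$r$-separated} if its pairwise distances exceed $r$. The standard normal distribution function is $\Phi$. Numbers of samples and bits are rounded up.

\subsection{Source definitions}

The covariate $Y$ takes values in a standard Borel space $\mathcal Y$ and has a known law $P_Y$. The label is
\begin{equation}
X=f(Y)+N,\qquad f\in\F,
\end{equation}
where $\F$ is a class of measurable functions bounded in absolute value by $L$. The noise $N$ is independent of $Y$, with a known positive density $p$ and distribution function $P$. The pairs $(X_i,Y_i)$ are i.i.d. We consider three settings.
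\begin{itemize}
\item[(A)] The class $\F$ is arbitrary, $\ln p$ is Lipschitz, and
\begin{equation}\label{eq:tail}
\int_\R \omega(x)^2\,\frac{P(x)(1-P(x))}{p(x)}\,dx<\infty,
\end{equation}
where $\omega(x)$ is the essential oscillation of $(\ln p)'$ on $[x-L,x+L]$.
\item[(B)] The noise is $\mathcal N(0,\sigma^2)$, and $\|f-g\|_\infty\le K\|f-g\|$ for all $f,g\in\F$.
\item[(C)] The noise is $\mathcal N(0,\sigma^2)$, and $\F$ is arbitrary.
\end{itemize}
Setting (A) includes Laplace, logistic and Student noise, for which $\omega(x)=O(x^{-2})$ and the ratio in~\eqref{eq:tail} is $O(|x|)$ at infinity. Setting (B) includes all bounded subsets of the span of finitely many bounded features. Unless stated otherwise, $C$ and $c$ are positive constants that may change from line to line and depend only on $p$, $L$ and, in (B), on $K$.

Let $p_f$, $F_f$ and $x_f=F_f^{-1}$ be the density, distribution function and quantile function of $X$. A \emph{fiber} of $\F$ is the set of all its members with a given $F_f$. Functions for which $f(Y)$ has the same law lie in the same fiber.

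\section{Coding schemes for regression}\label{sec:codes}

\subsection{Generalization error and codes}

For centered noise of variance $\sigma^2$, a predictor $\hat f$ has generalization error $\sigma^2+\|\hat f-f\|^2$. We constrain the second term, with an excess probability as in~\cite{wei}.

\begin{definition}
An $(n,B,\eps)$ \emph{code}, with $B\ge1$, consists of common randomness $\Xi$ independent of the data, an encoder $M=e(X_1,\dots,X_n,\Xi)\in\{0,1\}^B$, and a decoder $\hat f=d(M,Y_1,\dots,Y_n,\Xi)\in L^2(P_Y)$, such that
\[
\PP_f\big[\|\hat f-f\|\le\eps\big]\ge 3/4\quad\text{for all }f\in\F.
\]
The least such $B$ is denoted by $B(n,\eps)$, and $B^\star(\eps)=\min_n B(n,\eps)$.
\end{definition}

If such a code exists, every $2\eps$-separated set $\cN\subset\F$ satisfies
\begin{equation}\label{eq:count}
|\cN|\le 2^{B+1}.
\end{equation}
Indeed, for each value of $(\vec Y,\Xi)$, at most $2^B$ points of $\cN$ are within $\eps$ of a possible output. The law of $(\vec Y,\Xi)$ does not depend on $f$, so $\frac34|\cN|\le2^B$.

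\subsection{List codes}

\begin{definition}
A finite set $\cS\subset\F$ is \emph{$b$-thin} if
\[
\big|\{g\in\cS:\|g-g_0\|\le r\}\big|\le e^{br^2}\quad\text{for all }g_0\in\cS\text{ and }r>0.
\]
\end{definition}

This is a local entropy condition in the manner of~\cite{lecam,birge}. It allows a member of $\cS$ to be identified from $O(b)$ labeled samples.

\begin{definition}
An $(n,B,\eps)$ \emph{list code} consists of common randomness, a $B$-bit message computed from this randomness and the $n$ \emph{sorted} labels, and a $B$-thin set $\cS$ computed from the message and the randomness, such that
\[
\PP_f[\dist(f,\cS)\le\eps]\ge 0.9\quad\text{for all }f\in\F.
\]
\end{definition}

A list code uses no covariates, and it sees the labels only through their histogram.

\section{Finite block-length analysis}\label{sec:sep}

\subsection{The separation theorem}

\begin{theorem}[Separation]\label{thm:sep}
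Let $\Gamma_n=C$ in settings (A) and (B), and $\Gamma_n=\exp(C\sqrt{\ln 2n})$ in setting (C). For all $n$, $B$ and $\eps>0$:
\begin{enumerate}
\item[(i)] If an $(n,B,\eps)$ code exists, then a $(\Gamma_n n,\Gamma_n B,33\eps)$ list code exists.
\item[(ii)] If an $(n,B,\eps)$ list code exists, then an $(n+CB,CB,C\eps)$ code exists. It sends the message of the list code and the signs of $O(B)$ further labels.
\end{enumerate}
\end{theorem}

For $B\le n$, the theorem makes the distributed problem equivalent to a problem about the labels alone. In (A) and (B), however large $n$ is, only $O(B)$ labels need to be paired with their covariates. In (A), the constants do not depend on the class, the covariate space or $P_Y$.

Part (i) gives a converse that is as easy to use as Fano's inequality.

\begin{corollary}\label{cor:fano}
Let $f_1,\dots,f_J\in\F$ have pairwise distances in $(33\eps,r]$. Let $I$ be the mutual information between a uniform index $j$ and $\Gamma_n n$ labels drawn under $f_j$. Every $(n,B,\eps)$ code satisfies
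\begin{equation}\label{eq:fano}
\Gamma_nBr^2\ge \ln J-\tfrac{10}{9}(I+\ln2).
\end{equation}
If the $f_j$ lie in one fiber, then
\begin{equation}\label{eq:fiber}
\Gamma_nBr^2\ge\ln(0.9J).
\end{equation}
\end{corollary}

\begin{proof}
Apply part (i) to the class $\{f_1,\dots,f_J\}$. The list has at most $s=\exp(\Gamma_nBr^2)$ elements and contains $f_j$ with probability at least $0.9$. If $j$ is independent of the labels, this probability is at most $s/J$, which gives~\eqref{eq:fiber}. In general, data processing gives $I\ge0.9\ln(J/s)-\ln2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sep}}

The variable $U=F_f(X)$ is uniform on $(0,1)$. The pair $(U,Y)$ has density
\begin{equation}
c_f(u,y)=\frac{p(x_f(u)-f(y))}{p_f(x_f(u))}
\end{equation}
with respect to $du\otimes P_Y$, and its marginals do not depend on $f$. Let $W_f(\cdot|\vec u)$ be the law of $\vec Y$ given $\vec U=\vec u$, which has density $\prod_ic_f(u_i,y_i)$. We need two properties of this channel, proved in Appendices~\ref{app:rect} and~\ref{app:rank}.

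\begin{lemma}[Rectangle inequality]\label{lem:rect}
In (A) and (B), let $\cU=(0,1)^n$, $\gamma=C\ge1$ and $\zeta=0$. In (C), take any $\Lambda\ge1$ with $n\le e^{\Lambda^2/4}$, and let $\cU=[\Phi(-\Lambda),\Phi(\Lambda)]^n$, $\gamma=e^{C\Lambda}$ and $\zeta=e^{-\Lambda^2/2}$.

Let $\cE\subset\cU$ have volume at least $e^{-b}$, let $\cA\subset\mathcal Y^n$ have positive probability, and put $\ell(f)=-\ln\PP_f[\vec Y\in\cA\,|\,\vec U\in\cE]$. Then, for all $f,g\in\F$,
\begin{equation}\label{eq:rect}
\ell(g)\le\gamma\big(\ell(f)+b\|f-g\|^2+\zeta\big).
\end{equation}
\end{lemma}

A direct change of measure would give $n\|f-g\|^2$ in~\eqref{eq:rect}. The lemma replaces $n$ by $b$.

\begin{lemma}[Ranks replace quantiles]\label{lem:rank}
For $i\le n$, let $R_i$ be uniform on $\{1,\dots,\nu\}$. Suppose that, given $R_i=j$, the variables $U_i$ and $V_i$ are independent with law $\mathrm{Beta}(j,\nu+1-j)$. Then, for all $f\in\F$,
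\[
\E\, d_{TV}\big(W_f(\cdot|\vec U),W_f(\cdot|\vec V)\big)\le C\sqrt{n/\nu}.
\]
\end{lemma}

\subsubsection{Proof of part (i)}

\emph{Step 1: amplification.} Put $a_0=1/(12\gamma^2)$ and $\eta=a_0/400$. Run the code independently on $\lceil8\ln(1/\eta)\rceil$ blocks, and select an output that is within $2\eps$ of more than half of the outputs, if there is one. By Hoeffding's inequality, the result is within $\eps_1=3\eps$ of $f$ with probability at least $1-\eta$. Denote this new code by $(e,d)$, its block-length by $n_1$, and its number of bits by $B_1$.

We use Lemma~\ref{lem:rect} at block-length $n_1$. In (C), we take $\Lambda=C_0\sqrt{\ln2n}$. Since $n_1\le Cn\Lambda$, a large constant $C_0$ ensures that $n_1\le e^{\Lambda^2/4}$, that $\zeta\le a_0$, and that $\cU$ has volume at least $0.995$.

Let $\cN$ be a maximal $3\eps_1$-separated subset of $\F$. By~\eqref{eq:count}, $|\cN|\le2^{B_1+1}$. For a message $m$ and $g\in\cN$, define
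\[
\cA_{m,g}=\{\vec y:\|d(m,\vec y,\Xi)-g\|\le4\eps_1\}.
\]
Finally, put $b=3B_1+7$ and $a_1=\gamma(a_0+9b\eps_1^2+\zeta)$.

\emph{Step 2: the list code.} Take $\nu=Cn_1/\eta^2$ labels, with $C$ so large that the bound of Lemma~\ref{lem:rank} is at most $\eta$. Add to the common randomness independent uniform variables $V_1,\dots,V_\nu$, and let $R_i$ be the rank of $V_i$ among them. Write $\vec V=(V_1,\dots,V_{n_1})$.

The encoder sorts its labels as $X_{(1)}<\dots<X_{(\nu)}$, sets $X_i^*=X_{(R_i)}$ for $i\le n_1$, and sends $M=e(\vec X^*,\Xi)$. The decoder forms
\begin{equation}
\mathcal P=\big\{g\in\cN:\ W_g(\cA_{M,g}|\vec V)\ge e^{-a_1}\big\}
\end{equation}
and takes for $\cS$ a maximal $8\eps_1$-separated subset of $\mathcal P$. If this set is not $4\gamma^2b$-thin, it is replaced by the empty set.

\emph{Step 3: pointwise comparison.} For $f',f''\in\F$, $a\ge0$ and a measurable set $\cA$, the implication
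\begin{equation}\label{eq:point}
W_{f'}(\cA|\vec u)\ge e^{-a}\ \Longrightarrow\ W_{f''}(\cA|\vec u)\ge e^{-\gamma(a+b\|f'-f''\|^2+\zeta)}
\end{equation}
fails on a subset of $\cU$ of volume less than $e^{-b}$. Otherwise, that subset would be a set $\cE$ violating Lemma~\ref{lem:rect}.

Fix the true function $f$, and choose $g_f\in\cN$ with $\|f-g_f\|\le3\eps_1$. Consider the following instances of $(f',f'',a,\cA)$:
\begin{align}
&(g,\ g_0,\ a_1,\ \cA_{m,g}) &&\text{for all }m\text{ and all }g,g_0\in\cN,\label{eq:inst1}\\
&(f,\ g_f,\ a_0,\ \cA_{m,g_f}) &&\text{for all }m.\label{eq:inst2}
\end{align}
There are at most $5\cdot8^{B_1}$ instances, and $\vec V$ is uniform and independent of $\Xi$. Hence, with probability at least $0.995-5e^{-7}\ge0.99$, implication~\eqref{eq:point} holds at $\vec u=\vec V$ for all of them. Call this event $\mathcal G$. It covers every message, so the dependence of $M$ on $\vec V$ is harmless.

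\emph{Step 4: the list is thin on $\mathcal G$.} Consider $\cS$ before its possible replacement. Suppose that $s\ge2$ of its points lie within $r$ of $g_0\in\cS$, so that $r>8\eps_1$. The corresponding sets $\cA_{M,g}$ are disjoint. By~\eqref{eq:inst1}, each has probability at least $e^{-\gamma(a_1+br^2+\zeta)}$ under $W_{g_0}(\cdot|\vec V)$. Therefore
\[
\ln s\le\gamma(a_1+br^2+\zeta)\le3\gamma^2a_0+2\gamma^2br^2=\tfrac14+2\gamma^2br^2 .
\]
Since $\frac14\le\frac12\ln s$, we get $\ln s\le4\gamma^2br^2$. So no replacement occurs on $\mathcal G$.

\emph{Step 5: the list approximates $f$.} The ranks form a uniform permutation independent of the sorted labels. Hence $\vec X^*$ is an i.i.d. sample of labels, independent of $\Xi$. Put $U_i=F_f(X_i^*)$. An output within $\eps_1$ of $f$ is within $4\eps_1$ of $g_f$, so Step 1 gives
\[
\E\,W_f(\cA_{M,g_f}|\vec U)\ge1-\eta .
\]
Given $R_i=j$, the variables $U_i$ and $V_i$ are the $j$th order statistics of two independent uniform samples. By Lemma~\ref{lem:rank},
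\[
\E\,W_f(\cA_{M,g_f}|\vec V)\ge1-2\eta .
\]
By Markov's inequality, $W_f(\cA_{M,g_f}|\vec V)\ge e^{-a_0}$ except with probability $2\eta/(1-e^{-a_0})\le0.01$. When this and $\mathcal G$ both hold, \eqref{eq:inst2} gives $g_f\in\mathcal P$. Thus
\begin{equation}\label{eq:98}
\PP_f[\dist(f,\cS)\le11\eps_1]\ge0.98 .
\end{equation}
Finally, $\nu\le\Gamma_nn$ and $B_1\le4\gamma^2b\le\Gamma_nB$. This proves part (i).

\subsubsection{Proof of part (ii)}

Since $0.9^2>3/4$, it suffices to apply the following standard selection argument to fresh samples.

\begin{lemma}\label{lem:select}
Let $\cS$ be $b$-thin, with $b\ge1$, and let $\dist(f,\cS)\le\eps$. From $Cb$ pairs $(Y_i,\mathbf 1[X_i>0])$, one can select a member of $\cS$ that is within $C\eps$ of $f$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
The bit $Z=\mathbf 1[X>0]$ has conditional mean $\pi(f(Y))$, where $\pi(t)=1-P(-t)$ is bi-Lipschitz on $[-L,L]$. Select $g\in\cS$ minimizing $\sum_{i\le m}(Z_i-\pi(g(Y_i)))^2$. Let $g_0\in\cS$ be within $\eps$ of $f$, and let $r=\|g-g_0\|\ge C\eps$ with $C$ large. The difference between the losses of $g$ and $g_0$ on one sample has mean
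\[
\|\pi\circ g-\pi\circ f\|^2-\|\pi\circ g_0-\pi\circ f\|^2\ge cr^2 .
\]
It is bounded by $1$ in absolute value and has second moment at most $Cr^2$. By Bernstein's inequality, $g$ is selected with probability at most $e^{-cmr^2}$. By thinness, the $j$th closest point to $g_0$, counting $g_0$ itself, has $r^2\ge(\ln j)/b$. For $m\ge4b/c$, the failure probability is at most $\sum_{j\ge2}j^{-4}<0.1$.
\end{proof}

\subsection{Comparison with existing works}

For correlation estimation, sending the index of the largest sample improves on sending signs by a constant factor~\cite{hs,hlps}. Theorem~\ref{thm:sep} shows that in (A) and (B), once the histogram is taken into account, no coding technique gains more than a constant factor on any class.

In (C), the idea of~\cite{hs} shows that the form of $\Gamma_n$ cannot be improved. Let $\sigma=L=1$, let $Y$ be uniform on $[0,1]$, and let $t\ge4$. Let $\F$ consist of the indicators of two disjoint sets of probability $\delta=e^{3-t}$. Among $n=\lceil5/\Phi(-t)\rceil$ labels, one exceeds $t$ with probability at least $1-e^{-5}$, and the encoder sends the index of the first such label. The odds that its covariate lies in the correct set are at least $\delta e^{t-1/2}>12$. This gives an $(n,\lceil\log n\rceil,\eps)$ code for every $\eps>0$, with $\log n\asymp t^2$. The two functions lie in one fiber at distance $\sqrt{2\delta}$. By~\eqref{eq:fiber}, any factor $\Gamma_n$ for which part (i) holds must satisfy, for large $t$,
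\[
\Gamma_n\ge ce^t/t^2\ge\exp(c\sqrt{\ln n}).
\]

\section{Bit complexity of regression}\label{sec:bits}

\subsection{Arbitrary classes}

With unlimited samples, the histogram reveals the fiber, and the answer becomes purely metric.

\begin{definition}
Let $\Delta(\eps)$ be the least integer $b\ge1$ with the following property. There is a family of at most $2^b$ sets, each $b$-thin, and for each fiber a distribution on this family, such that every function in the fiber is within $\eps$ of the drawn set with probability at least $0.95$.
\end{definition}

\begin{theorem}[Metric characterization]\label{thm:metric}
In settings (A) and (B), if $\F$ is compact in $L^2(P_Y)$, then for all $\eps>0$,
\[
B^\star(C\eps)\le C\Delta(\eps)\qquad\text{and}\qquad\Delta(C\eps)\le CB^\star(\eps).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:metric}.
\end{proof}

If all fibers are singletons, the characterization reduces to the metric entropy of $\F$, as if the encoder knew $f$. If $\F$ is a single fiber, it reduces to the local entropy condition for learning from uncompressed samples. By~\eqref{eq:count}, total boundedness is necessary for learning at every accuracy.

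\subsection{Parametric regression}

Let $f_\beta=\sum_{i=1}^k\beta_ih_i$, where the features $h_i$ are bounded and linearly independent in $L^2(P_Y)$. Let $\Theta\subset\R^k$ be a closed ball. Call $\beta\in\R^k$ \emph{regular} if no nonzero $h$ in the span of the features satisfies $\E[h(Y)|f_\beta(Y)]=0$. In the next theorem, constants may depend on the model and on the parameter set.

\begin{theorem}[Logarithmically many bits or a positive rate]\label{thm:param}
Let the noise be Gaussian.
\begin{enumerate}
\item[(i)] Suppose that some $\beta$ is regular. For every $\eta>0$, a subset of $\Theta$ of relative volume at least $1-\eta$ admits codes with
\[
B=\tfrac k2\log n+O(1)\qquad\text{and}\qquad\eps^2=O(1/n).
\]
On any set of positive volume, this accuracy requires $B\ge\frac k2\log n-O(1)$.
\item[(ii)] Suppose that no $\beta$ is regular. On every subset of $\Theta$ of positive volume, $B^\star(\eps)\asymp\eps^{-2}$ as $\eps\to0$. In particular, $\eps^2=O(1/n)$ requires $B\ge cn$.
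\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:param}.
\end{proof}

Polynomial regression of positive degree on a bounded scalar covariate falls under (i), because the function $f(y)=y$ is regular. The order $1/n$ obtained in~\cite{wei} with $nR$ bits is therefore attainable at typical parameters with $O(\log n)$ bits. The exceptional set cannot always be removed: for symmetric $Y$, the functions $\pm\beta y$ share a fiber, and~\eqref{eq:fiber} applies near $\beta=0$.

The law of the covariates matters. Linear regression with $Y$ uniform on $[-1,1]^k$ falls under (i), since the even cumulants of $f_\beta(Y)$ are nonzero multiples of $\sum_i\beta_i^{2j}$, whose gradients generically span $\R^k$ (see Appendix~\ref{app:param}). With $Y$ uniform on the unit ball and $k\ge2$, the law of $f_\beta(Y)$ depends only on $|\beta|$, and the model falls under (ii).

\subsection{Non-parametric regression}

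In the next class, all fibers are singletons. The large bit cost at moderate $n$ is thus a purely finite-length effect.

\begin{theorem}[Monotone regression]\label{thm:mono}
Let $Y$ be uniform on $[0,1]$, let $p(x)=\frac12e^{-|x|}$, and let $\F$ be the class of nondecreasing $1$-Lipschitz functions from $[0,1]$ to $[0,1]$. For small $\eps$,
\[
B(n,\eps)\asymp
\begin{cases}
\eps^{-3}, & C\eps^{-3}\le n\le c\eps^{-5},\\
\eps^{-1}, & n\ge C\eps^{-5}.
\end{cases}
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mono}.
\end{proof}

The upper bound for large $n$ follows the link between uncoupled regression and deconvolution~\cite{rigollet}, and the exponent $5$ is the one known for Wasserstein deconvolution with this noise~\cite{dedecker}. The new part is the converse: below that threshold, additional samples save at most a constant fraction of the bits.

\section{Conclusion}

We reduced learning from compressed labels to the construction of a thin list from their histogram. This gives a non-asymptotic converse for arbitrary bounded classes and a scheme that matches it up to the factor $\Gamma_n$. The constants are not sharp and depend on the noise and on $L$. The reduction also uses knowledge of $P_Y$ and places no limit on the decoder's computation. Whether it can be made computationally efficient remains open.

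\appendices

\section{Preliminary results}

\subsection{Change of measure}

Let $Q_0,Q_1$ be probability measures with $\alpha=D(Q_1\|Q_0)$, and let $\varphi$ have mean zero under $Q_0$. The variational formula for the divergence gives the following bounds~\cite[Chapters 2 and 4]{blm}:
\begin{align}
\Big|\int\varphi\,dQ_1\Big|&\le s\sqrt{2\alpha} &&\text{if $\varphi$ is sub-Gaussian with variance factor $s^2$},\label{eq:subg}\\
\Big|\int\varphi\,dQ_1\Big|&\le s\sqrt{2\alpha}+m\alpha &&\text{if }\Var\varphi\le s^2\text{ and }|\varphi|\le m.\label{eq:bern}
\end{align}

\subsection{Conditioning on a rectangle}

We condition on variables that make the two terminals independent. This device is standard in communication complexity~\cite{bjks}, and a related use of common randomness appears in~\cite{hlps}.

Let $(U_i,Y_i,\Omega_i)$ be i.i.d., with $U_i$ and $Y_i$ independent given $\Omega_i$. Let $\QQ$ be the law conditioned on $\{\vec U\in\cE,\vec Y\in\cA\}$, where $\PP[\cE]\ge e^{-b}$ and $\PP[\cA|\cE]=e^{-\ell}$. Under $\QQ$, the sequences $\vec U$ and $\vec Y$ remain independent given $\vec\Omega$. Put
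\[
\alpha_i=D(\QQ_{U_i|\vec\Omega}\|\PP_{U_i|\Omega_i}),\qquad
\alpha_i'=D(\QQ_{Y_i|\vec\Omega}\|\PP_{Y_i|\Omega_i}).
\]
Divergence from a product measure is superadditive, so $\sum_i\alpha_i'\le-\ln\PP[\cA|\vec\Omega]$. Moreover,
\[
\E_\QQ\frac1{\PP[\cA|\vec\Omega]}\le\frac{\E\,\PP[\cE|\vec\Omega]}{\PP[\cE\times\cA]}=e^\ell .
\]
Exchanging $\cE$ and $\cA$ gives the bound $e^{b+\ell}$. By Jensen's and the Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:budget}
\E_\QQ\sum_i\alpha_i'\le\ell,\qquad
\E_\QQ\sum_i\sqrt{\alpha_i\alpha_i'}\le\sqrt{(b+\ell)\ell}.
\end{equation}

\section{Proof of Lemma~\ref{lem:rect}}\label{app:rect}

Put $h=g-f$ and $r=\|h\|\le2L$. We join $c_f$ to $c_g$ by a path of positive densities with fixed marginals, indexed by $s\in[0,1]$, and bound the derivative $\dot\ell$ of $\ell$ along it.

\subsection{Setting (A)}

Shifting the argument of $p$ by a bounded amount changes it by a bounded factor. In particular, $c_f,c_g\ge\kappa$ for a constant $\kappa\in(0,1)$, and $|F_f(x)-F_g(x)|\le Crp(x)$. The quantiles $x_f(u)$ and $x=x_g(u)$ are both within $L$ of $P^{-1}(u)$, and $p_f\ge cp(x)$ between them. Hence $|x_f(u)-x_g(u)|\le Cr$, and
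\[
|p(x_g(u)-g(y))-p(x_f(u)-f(y))|\le C(r+|h(y)|)\,p(x).
\]
Integrating in $y$ bounds the difference between the denominators of $c_g$ and $c_f$ by $Crp(x)$. Thus $\xi=c_g-c_f$ satisfies
\begin{equation}\label{eq:xi}
|\xi(u,y)|\le C(r+|h(y)|),
\end{equation}
and it integrates to zero in each variable.

Use the path $c_s=c_f+s\xi\ge\kappa$. Generate each pair as follows. With probability $\kappa$, draw $U_i$ and $Y_i$ independently and set $\Omega_i=*$. Otherwise, draw them with density $(c_s-\kappa)/(1-\kappa)$ and set $\Omega_i=(U_i,Y_i)$. Differentiating the product density gives
\begin{equation}\label{eq:derA}
-\dot\ell=\kappa^{-1}\,\E_\QQ\sum_{i:\,\Omega_i=*}\xi(U_i,Y_i).
\end{equation}
Fix $\vec\Omega$ and an index with $\Omega_i=*$. The function $\varphi(y)=\E_\QQ[\xi(U_i,y)|\vec\Omega]$ has mean zero under $P_Y$. Since $\int\xi(u,y)du=0$, Pinsker's inequality and~\eqref{eq:xi} give
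\[
|\varphi(y)|\le C\min\{1,\sqrt{\alpha_i}\}\,(r+|h(y)|).
\]
By conditional independence and~\eqref{eq:bern},
\[
\big|\E_\QQ[\xi(U_i,Y_i)|\vec\Omega]\big|\le C\big(r\sqrt{\alpha_i\alpha_i'}+\alpha_i'\big).
\]
Combining this with~\eqref{eq:budget} and~\eqref{eq:derA}, we get
\[
|\dot\ell|\le C\big(r\sqrt{(b+\ell)\ell}+\ell\big)\le C(\ell+br^2).
\]
Gronwall's inequality gives~\eqref{eq:rect}.

\subsection{A representation of the Gaussian score}

Rescale so that $\sigma=1$, and use the path $c_{f+sh}$. Fix $s$ and write $f$ for $f+sh$, which is still bounded by $L$. Differentiating $F_f(x_f(u))=u$ gives $\partial_sx_f(u)=a(x_f(u))$, where $a(x)=\E[h(Y)|X=x]$. Since $c_f(u,y)=p(x_f(u)-f(y))\,\partial_ux_f(u)$, the score $\partial_s\ln c_f$ at $x=x_f(u)$ is
\[
S(x,y)=(h(y)-a(x))(x-f(y))+a'(x).
\]
Here $a'(x)$ is the conditional covariance of $h(Y)$ and $f(Y)$, so it is bounded. Both $c_f$ and $|S|$ are at most $C\exp(C|\Phi^{-1}(u)|)$, uniformly in $s$. We may therefore differentiate under the integral:
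\begin{equation}\label{eq:derG}
-\dot\ell=\E_\QQ\sum_iS(X_i,Y_i).
\end{equation}

Let $X^t=f(Y)+N^t$, where $N^t$ is a Brownian motion independent of $Y$ and $X^1=X$. Then $Y$ and $X$ are independent given $X^t$. For bounded functions $v,w$, put
\[
\CC_t(v,w)=\mathrm{Cov}(v(Y),w(Y)|X^t),\qquad
T_t(v)=\big(v(Y)-\E[v(Y)|X^t]\big)\frac{X-X^t}{1-t}.
\]
We claim that
\begin{equation}\label{eq:score}
S(X,Y)=\E\Big[T_{1/2}(h)+\int_{1/2}^1t^{-2}\,\CC_t(h,f)\,T_t(f)\,dt\ \Big|\ X,Y\Big].
\end{equation}
The integral converges in $L^1$, since $\E|T_t(f)|\le C(1-t)^{-1/2}$.

The claim rests on a covariance identity familiar from stochastic localization~\cite{eldan}:
\begin{equation}\label{eq:cov}
\CC_1(v,h)=\E\Big[\CC_{1/2}(v,h)+\int_{1/2}^1t^{-2}\,\CC_t(v,f)\,\CC_t(h,f)\,dt\ \Big|\ X\Big].
\end{equation}
To check it, let $q_v(t,x)=\E[v(Y)\phi_t(x-f(Y))]$, where $\phi_t$ is the $\mathcal N(0,t)$ density. These functions solve the heat equation, so
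\[
\big(\partial_t-\tfrac12\partial_x^2\big)\Big(q_{vh}-\frac{q_vq_h}{q_1}\Big)=q_1\,\partial_x\Big(\frac{q_v}{q_1}\Big)\,\partial_x\Big(\frac{q_h}{q_1}\Big).
\]
The function differentiated on the left is $q_1\CC_t(v,h)$, and $\partial_x(q_v/q_1)=\CC_t(v,f)/t$. Duhamel's formula gives~\eqref{eq:cov}.

For smooth compactly supported $\psi$, Gaussian integration by parts gives
\begin{align*}
\E[S(X,Y)v(Y)\psi(X)]&=\E[\CC_1(v,h)\psi'(X)],\\
\E[T_t(w)v(Y)\psi(X)\,|\,X^t]&=\CC_t(v,w)\,\E[\psi'(X)|X^t].
\end{align*}
By~\eqref{eq:cov}, the two sides of~\eqref{eq:score} have the same integral against every $v(Y)\psi(X)$. This proves the claim.

Take independent copies of this construction for $i\le n$. The conditioning event depends only on $(\vec X,\vec Y)$, so in~\eqref{eq:derG} we may replace $S$ by the expression inside the conditional expectation in~\eqref{eq:score}. For the term at time $t$, we use~\eqref{eq:budget} with $\Omega_i=X_i^t$. Applying~\eqref{eq:subg} to each factor of $T_t$ gives
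\begin{equation}\label{eq:T}
\big|\E_\QQ[T_{t,i}(v)|\vec\Omega]\big|\le2\|v\|_\infty\sqrt{\frac{\alpha_i\alpha_i'}{1-t}}.
\end{equation}

\subsection{Setting (B)}

We have $|\CC_t(h,f)|\le L\|h\|_\infty$. By~\eqref{eq:T} and~\eqref{eq:budget},
\[
|\dot\ell|\le C\|h\|_\infty\sqrt{(b+\ell)\ell}\le C(\ell+br^2),
\]
and Gronwall's inequality applies again.

\subsection{Setting (C)}

Since $\cE\subset\cU$, we have $|X_i|\le\Lambda+L$ under $\QQ$. Also,
\[
X_i^t=tX_i+(1-t)f(Y_i)+Z_i^t,
\]
where $Z_i^t\sim\mathcal N(0,t(1-t))$ is independent of $(\vec X,\vec Y)$ under both $\PP$ and $\QQ$. Call $i$ \emph{central} at time $t$ if $|X_i^t|\le2\Lambda+L$. This property is determined by $\Omega_i$.

A non-central index has $|Z_i^t|>\Lambda$, which has probability at most $2e^{-2\Lambda^2}$. For $v\in\{f,h\}$, we have $|T_{t,i}(v)|\le C(\Lambda+|Z_i^t|/(1-t))$. By the Cauchy--Schwarz inequality, the non-central indices contribute at most $Cn\Lambda e^{-\Lambda^2}\le C\zeta$ to $|\dot\ell|$.

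For a central index and $t\ge1/2$, the law $\PP_{Y_i|\Omega_i}$ has density at most $e^{C\Lambda}$ with respect to $P_Y$. Hence
\[
\E[h(Y_i)^2|\Omega_i]^{1/2}\le\tilde r:=\min\{2L,e^{C\Lambda}r\},\qquad|\CC_t(h,f)|\le L\tilde r .
\]
By~\eqref{eq:T}, the central part of the integral term contributes at most $C\tilde r\sqrt{(b+\ell)\ell}$. For the term $T_{1/2}(h)$, we bound its label factor by~\eqref{eq:subg} or by its range, and its covariate factor by~\eqref{eq:bern}:
\[
\big|\E_\QQ[T_{1/2,i}(h)|\vec\Omega]\big|\le C\min\{\sqrt{\alpha_i},\Lambda\}\big(\tilde r\sqrt{\alpha_i'}+\alpha_i'\big).
\]
Altogether,
\[
|\dot\ell|\le C\big(\tilde r\sqrt{(b+\ell)\ell}+\Lambda\ell+\zeta\big)\le C\Lambda\ell+e^{C\Lambda}br^2+C\zeta .
\]
Gronwall's inequality gives~\eqref{eq:rect} with $\gamma=e^{C\Lambda}$.

\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

We adapt the argument of Bobkov and Ledoux for empirical quantiles~\cite{bobkov}. It uses the Poincar\'e inequality for the Beta law~\cite[Appendix B]{bobkov}: if $U\sim\mathrm{Beta}(j,\nu+1-j)$ and $\psi$ is locally absolutely continuous, then
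\[
\Var\psi(U)\le\frac{\E[U(1-U)\psi'(U)^2]}{\nu+1}.
\]
Apply it to $\psi(u)=\sqrt{c_f(u,y)}$, integrate in $y$, and average over $j$. The average of the Beta laws is uniform. After the change of variable $u=F_f(x)$, we obtain
\[
\E\big\|\sqrt{c_f(U_i,\cdot)}-\sqrt{c_f(V_i,\cdot)}\big\|^2\le\frac{J_f}{2(\nu+1)},
\]
where
\[
J_f=\int_\R\frac{F_f(x)(1-F_f(x))}{p_f(x)}\,\Var\big((\ln p)'(x-f(Y))\,\big|\,X=x\big)\,dx .
\]
In (A), the functions $F_f$, $1-F_f$ and $p_f$ are within constant factors of $P$, $1-P$ and $p$, and the variance is at most $\omega(x)^2$. So $J_f\le C$ by~\eqref{eq:tail}.

For standard Gaussian noise, the ratio in $J_f$ is bounded, because $\Phi(-z)/p(z)$ is bounded on $z\ge-L$. The variance equals $\frac{d}{dx}\E[f(Y)|X=x]$, whose integral is at most $2L$. Again $J_f\le C$.

Total variation is at most the $L^2$ distance between root densities, and the square of that distance is subadditive over products. Jensen's inequality completes the proof.

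\section{Proof of Theorem~\ref{thm:metric}}\label{app:metric}

\emph{Upper bound on $B^\star$.} The pseudometric $\rho(f,g)=\sup_x|F_f(x)-F_g(x)|$ is continuous in $L^2(P_Y)$. There is $\delta>0$ such that, for each $g\in\F$, the set $\{f\in\F:\rho(f,g)\le\delta\}$ lies within $\eps$ of a single fiber. Otherwise, by compactness, there would be $g_j\to g$ and $f_j\to f$ with $\rho(f_j,g_j)\to0$ and with $f_j$ farther than $\eps$ from the fiber of $g$. This is impossible, since $\rho(f,g)=0$.

For large $n$, the empirical distribution function identifies an element $g$ of a fixed finite $\rho$-net such that $\rho(f,g)\le\delta$ with probability at least $0.95$, uniformly in $f$. The encoder draws a set from the distribution of the fiber associated with $g$, and sends its index. This is an $(n,\Delta(\eps),2\eps)$ list code, and Theorem~\ref{thm:sep}(ii) applies.

\emph{Upper bound on $\Delta$.} Start from a code with $B^\star(\eps)$ bits, and take the list code constructed in Section~\ref{sec:sep}. We reduce its randomness by Newman's sampling argument~\cite{newman}.

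The \emph{trace} of a fiber is the set of points of $\cN$ within $3\eps_1$ of one of its members. Choose one representative fiber for each trace. By~\eqref{eq:98}, when labels are drawn from that fiber, each point of the trace is within $14\eps_1$ of $\cS$ with probability at least $0.98$. There are at most $|\cN|2^{|\cN|}$ pairs consisting of a trace and one of its points. By Hoeffding's inequality and a union bound, there are $C|\cN|$ values of the common randomness such that all these probabilities remain at least $0.95$ when it is drawn uniformly among them.

Only $C|\cN|2^{B_1}\le2^{CB^\star(\eps)}$ lists can now occur, and each is $CB^\star(\eps)$-thin. Assign to each fiber the distribution of the list under its representative. Each member of the fiber is within $3\eps_1$ of the trace, and so within $17\eps_1$ of the list with probability at least $0.95$.

\section{Proof of Theorem~\ref{thm:param}}\label{app:param}

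The moments $\mu_j(\beta)=\E f_\beta(Y)^j$ are polynomials in $\beta$. The derivative of $\mu_j$ in the direction $h$ is $j\,\E[h(Y)f_\beta(Y)^{j-1}]$. Since $f_\beta(Y)$ is bounded, polynomials are dense in $L^2$ of its law. Hence $\beta$ is regular if and only if the gradients $\nabla\mu_j(\beta)$, $j\ge1$, span $\R^k$. Note also that $\|f_\beta-f_{\beta'}\|\asymp|\beta-\beta'|$.

\emph{Part (i).} Choose $k$ moments forming a map $\Psi:\R^k\to\R^k$ whose Jacobian determinant is a nonzero polynomial. For small $\tau>0$, the set $\Theta'=\{\beta\in\Theta:|\det D\Psi(\beta)|\ge\tau\}$ has relative volume at least $1-\eta$. By Taylor's formula, there is $r_0>0$ such that
\begin{equation}\label{eq:inverse}
|\Psi(\beta)-\Psi(\beta')|\ge c|\beta-\beta'|\quad\text{for }\beta,\beta'\in\Theta'\text{ with }|\beta-\beta'|\le r_0 .
\end{equation}
Averages of Hermite polynomials of the labels estimate $\Psi(\beta)$ without bias and with variance $O(1/n)$. The encoder rounds this estimate to a point $\hat\Psi$ of a grid of mesh $n^{-1/2}$ in a box containing $\Psi(\Theta)$. This takes $\frac k2\log n+O(1)$ bits.

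With probability at least $0.9$, the true parameter lies in $\{\beta'\in\Theta':|\Psi(\beta')-\hat\Psi|\le Cn^{-1/2}\}$. The decoder takes a maximal $r_0$-separated subset of this set. By~\eqref{eq:inverse}, one of its points is within $O(n^{-1/2})$ of $\beta$. The subset has $O(1)$ points at distances bounded below, so the corresponding functions are $O(1)$-thin. Lemma~\ref{lem:select} completes the code with $O(1)$ reserved labels.

A set of positive volume contains $c\eps^{-k}$ parameters whose functions are $2\eps$-separated. The lower bound follows from~\eqref{eq:count}.

\emph{Part (ii).} Let $k'<k$ be the largest dimension spanned by the gradients at any point. Choose $k'$ moments whose gradients are independent somewhere. They are then independent on an open set of full measure, where they span all the other gradients. By the constant rank theorem, this set is covered by countably many bi-Lipschitz coordinate cubes in which all moments are constant along the last coordinate. Since moments determine a bounded law, each such segment lies in one fiber.

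A set $\Theta'$ of positive volume has positive volume in one of these cubes. By continuity of translation in $L^1$, for every small $t>0$ it contains two points that differ by $t$ in the last coordinate only. Their functions lie in one fiber, at distance of order $t$. Take $t$ to be a large multiple of $\eps$. Then~\eqref{eq:fiber}, with $J=2$ in setting (B), gives $B\ge c\eps^{-2}$ for every $n$.

Conversely, a maximal $\eps$-separated subset of the class has at most $(3r/\eps)^k$ points in a ball of radius $r\ge\eps$. It is therefore $O(\eps^{-2})$-thin, and Lemma~\ref{lem:select} gives the upper bound.

\section{Proof of Theorem~\ref{thm:mono}}\label{app:mono}

Constant factors in the accuracy are absorbed by rescaling $\eps$.

\emph{Upper bounds.} A maximal $\eps$-separated subset of $\F$ has at most $e^{C/\eps}$ elements~\cite{kt}, so it is $C\eps^{-3}$-thin. Lemma~\ref{lem:select} gives the first upper bound. For the second, it suffices to estimate $f$ within $C\eps$ from $n\ge\eps^{-5}$ labels alone and to send the nearest element of this subset.

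Let $\chi(t)=\chi_0(t/\eps)$, where $\chi_0$ is the smooth distribution function of a law on $[-1,1]$. Put $H_f(t)=\int_0^1\chi(t-f(y))dy$. Since $p-p''$ is the Dirac mass at zero,
\[
\hat H(t)=\frac1n\sum_i(\chi-\chi'')(t-X_i)
\]
is unbiased for $H_f(t)$. Its variance is at most $C/(n\eps^3)\le C\eps^2$. Let $g\in\F$ minimize the $L^2[0,1]$ distance between $H_g$ and $\hat H$. With probability at least $3/4$, we have $\|H_f-H_g\|\le C\eps$.

Let $I_t=\{y:f(y)+\eps<t<g(y)-\eps\}$. By monotonicity, $I_t$ is the difference of two initial segments of $[0,1]$. The first has length at most $H_f(t)$ and the second has length at least $H_g(t)$, so $|I_t|\le|H_f(t)-H_g(t)|$. Put $v=(g-f-2\eps)_+\le1$. By Fubini's theorem and the Lipschitz property,
\begin{align*}
\int_0^1|I_t|^2dt&=\iint\big(g(y\wedge y')-f(y\vee y')-2\eps\big)_+dy'dy\\
&\ge\iint\big(v(y)-|y-y'|\big)_+dy'dy\ \ge\ \tfrac14\|v\|^2 .
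\end{align*}
The same holds with $f$ and $g$ exchanged. Hence $\|f-g\|\le C\eps$.

\emph{Lower bounds.} Let $m$ be an integer and $w=1/m$. For $\tau\in\{-1,1\}^m$ and $y\in[jw,(j+1)w]$, $0\le j<m$, define
\[
f_\tau(y)=\frac y2+\frac{w\tau_j}{4\pi}\sin\frac{2\pi y}{w}.
\]
These functions belong to $\F$. By the Gilbert--Varshamov bound, $J\ge e^{c/w}$ of them have pairwise distances between $cw$ and $w$. Take $w$ of order $\eps$ with $cw>33\eps$. Then~\eqref{eq:count} gives $B\ge c/\eps$ for every $n$.

Let $f_0(y)=y/2$. Both $f_\tau$ and $f_0$ map the $j$th cell into $[jw/2,(j+1)w/2]$, and they have the same integral on that cell. If $x$ is outside this interval, a second-order Taylor expansion shows that the cell contributes $O(w^3p(x))$ to $p_{f_\tau}(x)-p_{f_0}(x)$. At most two of the intervals contain $x$, and each of their cells contributes $O(w^2p(x))$. Thus $|p_{f_\tau}-p_{f_0}|\le Cw^2p_{f_0}$, and $D(p_{f_\tau}\|p_{f_0})\le Cw^4$.

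In Corollary~\ref{cor:fano}, we therefore have $I\le Cnw^4$, and~\eqref{eq:fano} gives
\[
CBw^2\ge c/w-Cnw^4-1 .
\]
For $n\le c\eps^{-5}$ and small $\eps$, this yields $B\ge c\eps^{-3}$.

\end{document}
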